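# Capacitated Facility Location: An Approximation Scheme for the Fixed Costs with Polylogarithmic Loss in the Transportation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the metric capacitated facility location problem with splittable demands, arbitrary fixed costs and arbitrary hard capacities. If transportation is free, the problem coincides with its knapsack relaxation and has a fully polynomial approximation scheme. We determine, up to a polylogarithmic factor, how quickly this accuracy is lost as transportation costs grow.

For $0<\varepsilon\le 1/2$ we give a randomized algorithm that runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1/2$ its solution costs at most $(1+\varepsilon)F+O(\log^2(1/\varepsilon))\,C$, where $F$ and $C$ are the fixed cost and the transportation cost of any feasible solution.

Hence, if transportation accounts for at most a fraction $\theta$ of the optimum, the ratio $1+O(\theta\log^2(2/\theta))$ is attainable in time polynomial in the input size and $1/\theta$. The ratio $1+\alpha\theta$ is NP-hard for an absolute constant $\alpha>0$.

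For fixed $\varepsilon$ we also obtain an $O(\log^2(1/\varepsilon))$-approximation of the transportation cost when a budget on the fixed costs may be exceeded by a factor $1+\varepsilon$. A further consequence is a relaxed separation algorithm. No capacity is ever violated.

Key words: Approximation schemes; Knapsack relaxations; Location problems.

---

In her computational study of the capacitated facility location problem (CFL), Aardal (1995) made an observation that she found surprising. The most effective cutting planes came from the knapsack relaxation, which only asks that the open depots have enough total capacity and ignores all flows. This suggests a theoretical question. How much harder than its knapsack relaxation is CFL, as a function of the weight of the transportation costs?

The published worst-case results leave this question open. Pál, Tardos and Wexler (2001) gave the first constant-factor algorithm for metric CFL with arbitrary capacities. The ratio was brought down to $5+\varepsilon$ by Bansal, Garg and Gupta (2012), and to $3+\varepsilon$ for equal fixed costs by Friggstad and Wu (2026). An, Singh and Svensson (2017) and Kao (2021) obtained constant ratios by linear programming. All these guarantees stay bounded away from one, however cheap transportation is. At the other extreme, the single-client problem has a fully polynomial approximation scheme, see Aardal et al. (2015). Tree embeddings (Fakcharoenphol, Rao and Talwar (2004)) combined with dynamic programming treat the fixed costs almost exactly, but multiply the transportation cost by a logarithm of the instance size.

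The closest earlier results concern equal fixed costs, in the form of the capacitated $k$-median problem with $(1+\varepsilon)k$ open depots. Li (2016) obtained the ratio $O(\varepsilon^{-2}\log(1/\varepsilon))$ when a depot may be opened twice. Dai and Li (2026) obtained $O(\varepsilon^{-5})$ with hard capacities. Our bound depends polylogarithmically on $1/\varepsilon$ and holds for arbitrary fixed costs.

In Section 1 we state the main theorem, and in Section 2 we move the demand to a well-separated set of depots. In Section 3 we show that each of these depots needs attention at only $O(\log(1/\varepsilon))$ distance scales. In Section 4 we cut the depots into nested clusters, but only at scales where the fixed cost contained in a ball grows slowly, or where a depot must be protected. The algorithm of Section 5 summarizes each cluster by one aggregate variable, its net flow, and combines clusters by knapsack computations. Scales with fast growth are handled by a linear program in the original metric. Section 6 contains the analysis, and Section 7 the consequences.

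Several tools are borrowed. We use the random ball cutting of Calinescu, Karloff and Rabani (2004) and the cost scaling of Lawler (1979). That distortion should depend on local rather than global size is the theme of Abraham, Bartal and Neiman (2007). Rounding a basic solution within groups that can pay for one extra depot follows Li (2016) and Dai and Li (2026). The latter also let local subproblems leave demand unserved at a price.

## 1 Problem Formulation and Main Result

Let $M$ be a set of $m$ depots and $N$ a set of clients. Depot $j$ has capacity $u_j$ and fixed cost $f_j$. Client $k$ has demand $d_k$, and one unit of flow between $j$ and $k$ costs $c_{jk}$. The feasible set is

$$X^{CFL}=\Big\{(v,y)\in\mathbb R_+^{M\times N}\times\{0,1\}^M:\ \sum_{j}v_{jk}=d_k\ (k\in N),\ \ \sum_k v_{jk}\le u_jy_j\ (j\in M)\Big\}.$$

We minimize $F(y)+C(v)$, where $F(y)=\sum_j f_jy_j$ and $C(v)=\sum_{j,k}c_{jk}v_{jk}$. Throughout, $c$ is a metric on $M\cup N$ in which zero distances are allowed. The data are nonnegative integers in binary, and the instance is feasible with positive total demand. We write $f(S)=\sum_{j\in S}f_j$, and similarly for other weights. Logarithms have base two.

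**Theorem 1** *There are an absolute constant $\gamma\ge1$ and a randomized algorithm with the following property. Given a metric instance and $0<\varepsilon\le1/2$, it returns a point $(v,y)\in X^{CFL}$ in time polynomial in the input size and $1/\varepsilon$. With probability at least $1/2$,*

$$F(y)+C(v)\le(1+\varepsilon)F(y^*)+\Gamma\,C(v^*)\quad\text{for all }(v^*,y^*)\in X^{CFL},\qquad \Gamma=\gamma\log^2(1/\varepsilon). \tag{1}$$

Repeating the algorithm and keeping the cheapest solution makes the failure probability exponentially small. The proof uses one earlier approximation result.

**Proposition 2** (Pál et al. (2001).) *For metric CFL, a feasible solution of cost at most 10 times the optimum can be found in polynomial time.*

## 2 Reduction to Separated Sources

Until Section 7 we assume that $\varepsilon=2^{-\kappa}$ for an integer $\kappa\ge1$.

**Definition 1** A *reduced instance* consists of the depots $M$ with positive fixed costs, a metric $\operatorname{dist}$ on $M$ with positive distances, and a nonempty set $S\subseteq M$ of *sources*. Source $s$ carries an integer demand $0<b_s\le u_s$, located at $s$, and there is no other demand. With $p_s=f_s/b_s$ we require

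$$\operatorname{dist}(s,s')\ge\varepsilon\min(p_s,p_{s'})\quad\text{for distinct } s,s'\in S. \tag{2}$$

Let $G=f(S)$, which is the cost of letting every source serve itself. For $O\subseteq M$, let $C(O)$ be the least cost of shipping the demands to $O$ within the capacities. By the triangle inequality, there is an optimal shipment in which every source in $O$ serves its own demand.

**Theorem 3** *There is a randomized algorithm for reduced instances, polynomial in the input size and $1/\varepsilon$, such that for each $O$ with $C(O)<\infty$ its solution costs at most $f(O)+O(\kappa^2)\,C(O)+4\varepsilon G$ with probability at least $1/2$.*

**Proof of Theorem 1, given Theorem 3.** Fix a feasible solution with open set $O$, fixed cost $F^*$ and transportation cost $C^*$. We prove the bound $(1+O(\varepsilon\kappa^2))F^*+O(\kappa^2)C^*$. The theorem follows by running the algorithm with a sufficiently small power of two of order $\varepsilon^2$, and taking the fixed solution to minimize the right-hand side of (1).

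If the optimum is zero, Proposition 2 finds it. Otherwise $F^*+C^*\ge1$, and we may raise all zero fixed costs to $\varepsilon/m$. If $C^*>F^*$, Proposition 2 gives cost at most $20C^*$. So let $C^*\le F^*$.

For each $\lambda\in\{1,1/2,\dots,\varepsilon\}$ we apply Proposition 2 to the objective $\lambda F+C$, make the flow integral, and proceed as below. We return the best result. For the least such $\lambda\ge C^*/F^*$, the solution found has fixed cost $F_0\le20F^*$ and transportation cost $C_0\le30C^*+10\varepsilon F^*$.

Let $S$ be its set of depots with positive loads $b_s$. Call $s$ *slack* if $2b_s\le u_s$. While there are distinct slack depots $s,s'$ with $b_{s'}\le b_s$ and $c_{ss'}\le\varepsilon f_{s'}/b_{s'}$, move the load of $s'$ to $s$ and close $s'$. This is feasible and costs at most $\varepsilon f_{s'}$. At the end, the transportation cost is at most $\Delta=C_0+\varepsilon F_0$, and $G\le F_0$.

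Put $\eta_j=\varepsilon G/\sum_kd_k$, increased by $\varepsilon p_j$ if $j$ is a source that is not slack. Let $\operatorname{dist}(i,j)=c_{ij}+\eta_i+\eta_j$ for $i\ne j$. Then (2) holds. Every solution of this reduced instance gives a solution of the original one at extra cost at most $\Delta$.

Conversely, we can send the loads back to the clients and from there to $O$. At most $3b_s$ units enter or leave a source that is not slack, so $C(O)\le\Delta+C^*+5\varepsilon G$. Theorem 3 now gives the bound. ∎

## 3 Discard Prices and Sheltered Sources

Fix a reduced instance with $m\ge2$, and let $L_0$ be the least distance between two depots. Put $L_\ell=16^\ell L_0$, and let $\Lambda\ge1$ be the least index with $L_\Lambda$ at least the diameter. We call $\ell$ a *level*. The ball $\{j:\operatorname{dist}(x,j)\le r\}$ is denoted by $B(x,r)$.

The *class* of a source $s$ is the integer $t$ with $\varepsilon^{-t}\le f_s<\varepsilon^{-t-1}$. We place a *token* on each source. A token never changes place. It has a *rank* $(t,i)$, where $t$ is the class of its source and initially $i=0$. Ranks are ordered lexicographically.

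For $\ell=1,\dots,\Lambda-1$, repeat the following while two tokens are within distance $10L_\ell$ of each other. *Remove* the one of lower rank, breaking ties arbitrarily, and call the other its *successor*. If the ranks were equal, increase $i$ for the successor by one. If $i$ reaches $2\kappa$, the successor is *completed* and disappears as well.

A source $s$ of class $t$ initially *follows* its own token.

- When the token it follows is removed, $s$ *retires* if that token has class at least $t+2$. Otherwise $s$ *moves* on to follow the successor.
- When the token it follows is completed, $s$ retires.

Each move increases the rank of the token followed. Hence $s$ only follows tokens of class at least $t$, and makes at most $4\kappa$ moves.

The sources retiring at the same removal, or at the same completion, form a *group*. Its *center* is the place of the token concerned. A source $s$ in a group with center $x$ gets the *discard price*

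$$q_s=p_s+2\operatorname{dist}(s,x).$$

If $s$ never retires, $q_s=\infty$. In a *solution with discards*, a closed source $s$ may leave any part of its demand unserved at unit price $q_s$.

**Lemma 4** *A solution with discards can be turned, in polynomial time, into an ordinary solution at extra cost at most $2\varepsilon G$.*

**Proof.** We first show that the largest fixed costs of the groups sum to at most $2\varepsilon G$. In the group formed when the token at $s'$ is removed, all fixed costs are at most $\varepsilon f_{s'}$. A completed token of class $t$ results from merging $\varepsilon^{-2}$ tokens of class $t$, whose sources have total fixed cost at least $\varepsilon^{-t-2}$. The members of its group have fixed cost below $\varepsilon^{-t-1}$. Each source is charged for at most one removal and one completion, which proves the claim.

Now consider the closed sources of a group with center $x$, and let $s$ discard $r_s$ units. Minimize $\sum_s t_s(p_s+\operatorname{dist}(s,x))$ subject to $\sum_st_s=\sum_sr_s$ and $0\le t_s\le b_s$. The point $t=r$ is feasible, and a basic optimum has at most one $t_s$ strictly between its bounds. Open the sources with $t_s>0$, and send the discarded demand through $x$, delivering $t_s$ units to $s$. This costs at most $\sum_s r_sq_s$ plus one fixed cost of the group. ∎

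**Definition 2** Let $1\le\ell<\Lambda$. A source $s$ is *remote* at level $\ell$ if $\varepsilon p_s>10L_\ell$. The *anchors* of level $\ell$ are the remote sources and the places of the tokens present after level $\ell$. A source is *sheltered* at level $\ell$ if it is within $L_\ell$ of an anchor. It is *exposed* if it is not sheltered and $L_\ell\le q_s$.

The tokens are more than $10L_\ell$ apart, and by (2) so are the remote sources. If we join anchors at distance at most $5L_\ell$, every *component* therefore has at most two anchors.

**Lemma 5** *Every source is exposed at $O(\kappa)$ levels.*

**Proof.** Suppose $s$ has not retired after level $\ell$. The token it follows is within distance $\sum 10L_i$, where the sum runs over its moves at levels $i\le\ell$. So if $s$ is exposed, then $\sum 10\cdot16^{i-\ell}>1$. Summing over $\ell$ shows that there are at most $11\cdot4\kappa$ such levels.

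If $s$ retires at level $i$, then $q_s\le p_s+80\kappa L_i$. An exposed level $\ell\ge i$ has $L_\ell\ge L:=\max(L_i,\varepsilon p_s/10)$ and $L_\ell\le q_s\le(10/\varepsilon+80\kappa)L$. There are $O(\kappa)$ such levels. ∎

## 4 A Random Family of Clusters

### 4.1 The Clusters

Let $T\ge1$, with $T=O(\kappa)$, bound the number of exposed levels of every source. Put $K=\lceil26T/\varepsilon\rceil$, so that $\log K=O(\kappa)$. The *weight* of a source at level $\ell$ is

$$w_\ell(s)=f_s\sum_{i\le\ell:\ s\text{ exposed at } i}2^{i-\ell}.$$

Other depots have weight zero. We have $w_{\ell+1}\ge w_\ell/2$ and $\sum_\ell w_\ell(s)\le2Tf_s$. If $s$ is exposed at level $\ell$, then $w_\ell(s)\ge f_s$.

The root *cluster* is $M$, with level $\Lambda$. A cluster $X$ of level $\ell_X\ge1$ is partitioned into *children* as follows. Start with $Z=X$. For $\ell=\ell_X-1,\dots,1$, let $Z_\ell$ be the current set $Z$, and remove children of level $\ell$ from $Z$ in two steps. Empty children are ignored.

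**Step 1.** Draw $r$ uniformly from $[\frac32L_\ell,2L_\ell]$. For each component of anchors of level $\ell$, the points of $Z$ within distance $r$ of it form a child. These sets are more than $L_\ell$ apart.

**Step 2.** Call $x\in Z_\ell$ *tame* if

$$w_\ell(Z_\ell\cap B(x,L_{\ell+1}))<K^2\,w_\ell(Z_\ell\cap B(x,L_\ell)).$$

Choose a maximal set of tame points at mutual distance more than $2L_\ell$. Order them at random and draw $r'$ uniformly from $[2L_\ell,4L_\ell]$. In this order, each chosen point forms a child from the points still in $Z$ within distance $r'$ of it.

Each point left at the end is a child of level 0, called a *leaf*. The other children are partitioned recursively. Radii may be drawn from a grid of spacing $L_0/2$, which only affects constants.

There are at most $m(\Lambda+1)$ clusters. For each cluster we fix a point $x_X\in X$ and write $L_X=L_{\ell_X}$. The diameter of $X$ is at most $9L_X$. With the sets $Z_\ell$ belonging to $X$, and for a child $Y$ of $X$, put

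$$w(X)=\sum_{1\le\ell<\ell_X}w_\ell(Z_\ell),\qquad \tau_X=\frac{w(X)}K,\qquad a_\ell(Y)=w_\ell(Z_\ell\cap B(x_Y,L_\ell)).$$

At each level, the sets $Z_\ell$ of different clusters are disjoint. Hence

$$13\sum_X\tau_X\le 26\,TG/K\le\varepsilon G. \tag{3}$$

**Lemma 6** *Let $Y$ be a child of $X$ and let $\ell_Y<\ell<\ell_X$. Then no source in $Y$ is sheltered at level $\ell$, and*

$$w_\ell(Z_\ell\cap B(x_Y,L_{\ell+1}))\ge K^2a_\ell(Y).$$

*Consequently $a_\ell(Y)\le w(X)/K^2$, and $a_{\ell+1}(Y)\ge2a_\ell(Y)$ if $\ell+1<\ell_X$.*

**Proof.** The points of $Y$ survive both steps at level $\ell$, whereas sheltered sources and tame points do not. For the last claim use $Z_\ell\subseteq Z_{\ell+1}$ and $w_{\ell+1}\ge w_\ell/2$. ∎

### 4.2 A Comparison Flow

For the analysis we build an undirected network. It has a node $X$ for every cluster and a second node $\hat Y$ for every cluster $Y$ other than the root. Leaves are identified with depots. The *local edges* of $X$ are, for children $Y\neq Y'$:

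- $Y\hat Y$, of length $L_Y$;
- $\hat Y\hat Y'$, of length $\operatorname{dist}(x_Y,x_{Y'})$;
- $\hat YX$, of length $9L_X$.

The edge $Y\hat Y$ is the only connection between the part below $Y$ and the rest of the network. Let $\operatorname{dist}'$ denote the network distance, and let $A=2^{15}$.

**Lemma 7** *For every source $s$ and depot $j\ne s$, we have $\mathbb E\min(A\operatorname{dist}'(s,j),q_s)=O(\kappa^2)\operatorname{dist}(s,j)$.*

**Proof.** Write $D=\operatorname{dist}(s,j)$, and let $\ell$ be the highest level of a cluster containing exactly one of $s$ and $j$. Climbing from both leaves to the children of their lowest common cluster gives $\operatorname{dist}'(s,j)\le D+40L_\ell$. This is $O(D)$ if $L_\ell<2D$.

Consider a level with $L_\ell\ge2D$, and condition on $s$ and $j$ lying in the same set $Z_\ell$. If $s$ is sheltered, Step 1 puts both in one child. In any case, Step 1 separates them with probability at most $2D/L_\ell$.

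Only chosen points within $5L_\ell$ of $s$ can separate them in Step 2. The balls of radius $L_\ell$ around these points are disjoint, and all lie within $11L_\ell$ of each of the points. Tameness of the point whose ball is lightest shows that there are fewer than $K^2$ of them. Sort them by distance to $\{s,j\}$. The $i$-th one separates the pair only if $r'$ lies in an interval of length $D$ and it precedes the $i-1$ closer ones. So the probability of separation at level $\ell$ is $O(\log K)D/L_\ell$.

Each of the at most $T$ exposed levels therefore contributes $O(\log K)D$ to the expectation. The levels with $L_\ell>q_s$ contribute $\sum_\ell q_s\,O(\log K)D/L_\ell=O(\log K)D$ together. ∎

Fix the set $O$ of Theorem 3. Let the sources in $O$ serve themselves. Route the other demands through the network to the remaining capacity of $O$, paying $A$ times the length per unit and allowing discards at the prices $q_s$. Take an integral minimum cost solution, decompose it into simple paths with integral flow, and call it the *plan*. By optimality it has two properties.

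**(P1)** No edge carries flow in both directions.

**(P2)** Every path starting at $s$ has length at most $q_s/A$.

Let $\Psi$ be $f(O)$ plus the cost of the plan. Applying Lemma 7 to a shipment of cost $C(O)$ gives

$$\mathbb E[\Psi-f(O)]=O(\kappa^2)\,C(O). \tag{24}$$

## 5 The Algorithm

### 5.1 Menus

**Definition 3** A *partial solution* for a cluster $X$ opens depots in $X$, lets closed sources in $X$ discard demand, and may add dummy demand at points of $X$. It routes flow within $X$, in the metric $\operatorname{dist}$. All remaining demand is served within the capacities, except for a *net export* $z$ that leaves at $x_X$. If $z<0$, then $-z$ units enter at $x_X$ and are served. The pair $(z,h)$ is *attainable* if some partial solution has net export $z$ and cost at most $h$.

Because of dummy demand, an attainable pair remains attainable when $z$ is increased. Let

$$\delta=\frac{\varepsilon G}{(m+3)\,m\,(\Lambda+1)}.$$

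Working upwards from the leaves, we compute for each $X$ a list of attainable pairs, called its *menu*, and store the open depots with each pair. The menu contains $(0,f(S\cap X))$. For each multiple $h\le3G$ of $\delta$, it also contains $(z,h)$, where $z$ is the least integer such that a pair *generated* for $X$ has net export at most $z$ and cost at most $h$, if there is such a pair. Put

$$H_X(z)=\min\{h:(z',h)\text{ is in the menu of } X,\ z'\le z\}.$$

This function is nonincreasing, and $(z,H_X(z))$ is attainable whenever $H_X(z)$ is finite.

For a leaf $j$, with $b_j=0$ if $j\notin S$, the generated pairs are $(b_j-u_j,f_j)$, $(b_j,0)$ and, if $j$ has a finite discard price, $(b_j-r,q_jr)$ for $0\le r\le b_j$. The remainder of this section describes the pairs generated for a cluster $X$ that is not a leaf. We write $\tau=\tau_X$.

### 5.2 A Linear Program

A child $Y$ is *high* if $\ell_Y=\ell_X-1$, and *low* otherwise. Let $h_Y=H_Y(0)$. Put $e_Y=a_{\ell_Y+1}(Y)$ for a low child and $e_Y=0$ for a high child.

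The *size* of an amount $z<0$ for $Y$ is $H_Y(z)-h_Y$. The *level* of this amount is the least $\ell$ with $\ell_Y<\ell<\ell_X$ for which the size is at most $Ka_\ell(Y)$. If there is no such $\ell$, the level is $\ell_X$. By Lemma 6, $Ka_\ell(Y)\le\tau$ for these $\ell$.

Each child has a list of attainable pairs $\sigma=(z_\sigma,h_\sigma)$, called *scenarios*. Each scenario has a level $\ell$, and we write $L_\sigma=L_\ell$. Every child has the *baseline* $(0,h_Y)$, of level $\ell_Y+1$. A high child has no other scenario. A low child has in addition:

- $(z,\max(H_Y(z),h_Y-e_Y))$ for each $z>0$ in its menu, of level $\ell_Y+1$;
- $(z,H_Y(z))$ for each $z<0$ in its menu whose size is at most $\tau$, with the level defined above.

A *point* $\xi$ consists of the following data.

- For each child, a probability distribution $\mu_Y$ on its scenarios and a number $\zeta_Y\ge\sum_\sigma\mu_Y(\sigma)z_\sigma$.
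- A flow on the complete directed graph on the points $x_Y$ and $x_X$, with supply $\zeta_Y$ at $x_Y$ and demand $\sum_Y\zeta_Y$ at $x_X$.

The points form a polyhedron. With $\operatorname{flow}(\xi)$ the cost of the flow in the metric $\operatorname{dist}$, define the linear functions

$$\operatorname{net}(\xi)=\sum_Y\zeta_Y,\qquad \operatorname{cost}_Y(\xi)=\sum_\sigma\mu_Y(\sigma)\big(h_\sigma+128L_\sigma|z_\sigma|\big),$$

$$\operatorname{cost}(\xi)=\operatorname{flow}(\xi)+\sum_Y\operatorname{cost}_Y(\xi).$$

### 5.3 Overriding and Rounding

Given $\xi$, write $\zeta_Y^-=\min(\zeta_Y,0)$. A *choice* treats each child in one of two ways.

- It *keeps* the child. The child then contributes $\zeta_Y$ to the net export and $\operatorname{cost}_Y(\xi)$ to the value.
- It *overrides* the child with a real number $z$. The child then contributes $\zeta_Y+z-\zeta_Y^-$ to the net export and $H_Y(z)+9L_X|z-\zeta_Y^-|$ to the value.

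The *value* of the choice is $\operatorname{flow}(\xi)$ plus these contributions.

**Lemma 8** *If a choice has net export $z$ and value $h$, then $(z,h+4\tau)$ is attainable for $X$, and a corresponding set of open depots can be found in polynomial time.*

**Proof.** An overridden child uses its partial solution for the overriding number, with dummy demand $\zeta_Y-\zeta_Y^-$. Its deviation from $\zeta_Y$ is routed to $x_X$, at the cost included in the value. It remains to round the kept children.

*Pools.* For each level $1\le\ell<\ell_X$, partition the children with $\ell_Y<\ell$ into *pools*. Repeatedly take the unassigned child $Y$ with the largest $a_\ell(Y)$ as leader of a pool $P$. Assign to $P$ all unassigned children $Y'$ with $\operatorname{dist}(x_Y,x_{Y'})\le2L_{\ell+1}$, and put $\beta_P=Ka_\ell(Y)$. At level $\ell_X$ all children form one pool, with $\beta_P=\tau$ and an arbitrary leader.

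For $\ell<\ell_X$, the balls $B(x_Y,L_{\ell+1})$ of the leaders are disjoint. Lemma 6 therefore gives $\sum_P\beta_P\le Kw(X)/K^2+\tau=2\tau$. A pool $P$ of level $\ell$ lies within $32L_\ell$ of its leader. Every scenario of level at most $\ell$ of a child $Y\in P$ satisfies $|h_\sigma-h_Y|\le\beta_P$.

*Two scenarios per child.* Replace $\mu_Y$ by a basic solution minimizing $\operatorname{cost}_Y$ subject to $\sum_\sigma\mu_Y(\sigma)z_\sigma\le\zeta_Y$. If it uses one scenario, we add dummy demand and are done with $Y$. Otherwise it uses two scenarios, with amounts $z_1<z_2$, probabilities $\mu$ and $1-\mu$, and mean $\zeta_Y$. The level $\ell$ of the first is at least that of the second. We claim that

$$L_\ell\big(\mu|z_1-\zeta_Y|+(1-\mu)|z_2-\zeta_Y|\big)\le4\sum_\sigma\mu_Y(\sigma)L_\sigma|z_\sigma|. \tag{5}$$

If the two levels agree, this follows from the triangle inequality. If they differ, then $z_1<0$ has size greater than $e_Y$.

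Suppose that $z_2>|z_1|$. For small $t>0$, shift probability $tz_2$ from the first scenario and $t|z_1|$ from the second to the baseline. The mean is preserved and the cost decreases, a contradiction. So $z_2\le|z_1|$. The left-hand side of (5) equals $2L_\ell\,\mu(1-\mu)(z_2-z_1)$, which is at most $4L_\ell\,\mu|z_1|$. This proves (5).

*Rounding in a pool.* Assign such a child to its pool of level $\ell$. Within each pool, choose new probabilities on the two scenarios of each assigned child. Minimize the expected value of $\sum_Y(h_\sigma+32L_\ell|z_\sigma-\zeta_Y|)$, subject to the sum of the means being unchanged. By (5), the optimum is at most the sum of the terms $\operatorname{cost}_Y(\xi)$.

A basic optimum leaves at most one child fractional. Give this child its first scenario, with enough dummy demand to reach its new mean. This costs at most $2\beta_P$ extra. The differences between new and old means sum to zero, and the terms $32L_\ell|z_\sigma-\zeta_Y|$ pay for routing them through the leader. The total extra cost is at most $2\sum_P\beta_P\le4\tau$. ∎

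### 5.4 The Generated Pairs

Let $g_0=\min_\xi\operatorname{cost}(\xi)$. The point with all children at their baseline and $\zeta=0$ shows that $g_0\le G$. Put $g_i=g_0+i\delta$, and let $I$ be the first index with $g_I\ge4G$. For $0\le i\le I$, let $\xi_i$ minimize $\operatorname{net}(\xi)$ subject to $\operatorname{cost}(\xi)\le g_i$.

Divide each line segment $[\xi_i,\xi_{i+1}]$ into $\lceil5G/\delta\rceil$ equal parts. The *bases* are the division points, including the endpoints, together with the baseline point.

For each base, round the contribution of each child to the value up to a multiple of $\delta$. For every bound up to $3G$ on the sum of these contributions, find the choice of least net export. This is a multiple-choice knapsack problem, and dynamic programming over the multiples of $\delta$ solves it. The best overriding number for a given contribution is read off from the menu of the child. Lemma 8 turns these choices into the generated pairs of $X$.

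All menus have polynomial length. Their entries are integers, multiples of $\delta$ or sums of fixed costs, so encoding lengths do not accumulate. The running time is thus polynomial in the input size and $1/\varepsilon$.

## 6 Analysis of the Algorithm

For $U\subseteq S\setminus O$, the *$U$-plan* is obtained from the plan by opening the sources in $U$, letting them serve themselves, and deleting their paths and discards. It still satisfies (P1) and (P2).

Let $z_X^U$ be its net flow from $X$ to $\hat X$, which is zero for the root. Let $\Psi_X^U$ consist of its fixed and discard costs in $X$, plus $A$ times the cost of its flow on the local edges of $X$ and of the descendants of $X$. Let $E_X$ be the sum of $13\tau_{X'}+(m+3)\delta$ over $X'=X$ and its descendants, with $\tau_{X'}=0$ for leaves. By (3), $E_X\le2\varepsilon G\le G$.

**Proposition 9** *If $\Psi\le G$, then $H_X(z_X^U)\le\Psi_X^U+E_X$ for all clusters $X$ and all $U\subseteq S\setminus O$.*

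**Proof.** The right-hand side is at most $3G$, so the cost limit of the menus is never reached. The claim is clear for leaves. Let $X$ be another cluster, and assume the claim for its children and all sets $U$. Fix $U$ and omit the superscript. By (P1), each child only exports or only imports. We call it an *importer* if $z_Y<0$.

*Segments.* A path using local edges of $X$ does so in one *segment*. A segment from child $Y$ to child $Y'$ has length at least

$$\lambda=L_Y+L_{Y'}+\operatorname{dist}(x_Y,x_{Y'}).$$

A segment between a child and the outside of $X$ has length at least $\lambda=9L_X$. Let $\Phi$ be the sum over all segments of flow times $\lambda$, and put $Q=\sum_Y(\Psi_Y+E_Y)$. Then $\Psi_X\ge\sum_Y\Psi_Y+A\Phi$.

Rounding the contributions and the menu entry costs at most $(m+1)\delta$, and Lemma 8 costs $4\tau$. Since $z_X$ is an integer, it suffices to find a base and a choice with

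$$\text{net export}\le z_X,\qquad \text{value}\le Q+A\Phi+9\tau+2\delta. \tag{6}$$

The *level* of a segment is the least $\ell$ with $L_\ell\ge10\lambda$, or $\ell_X$ if that is smaller. The segment is *near* if its level is below $\ell_X$, and *far* otherwise. A segment of level $\ell$ satisfies

$$L_\ell\le160\lambda. \tag{7}$$

A near segment joins two children whose levels are both below its own. In particular, all segments at high children are far. We need two facts about the sources at which paths start.

**(a)** *The sources with a near segment of level $\ell$ into $Y$ have total fixed cost at most $a_\ell(Y)$. The sources of all near segments have total fixed cost at most $w(X)$.*

Indeed, such a source $s$ lies in $Z_\ell$, within $9\lambda\le L_\ell$ of $x_Y$. It is not sheltered at level $\ell$, by Lemma 6. By (7) and (P2), $L_\ell\le q_s$. So $s$ is exposed and $w_\ell(s)\ge f_s$.

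**(b)** *For a low child $Y$, the sources with a path leaving $Y$ have total fixed cost at most $e_Y$.*

Indeed, (P2) gives $q_s\ge AL_Y\ge L_{\ell_Y+1}$. So $s$ is exposed at level $\ell_Y+1$, and it lies within $9L_Y$ of $x_Y$.

We shall open sets $U'$ of sources of near segments, and mark quantities of the $(U\cup U')$-plan by primes. As $U'\subseteq X$, we have $z'_X\le z_X$ and $\sum_Y\Psi_Y'\le\sum_Y\Psi_Y+f(U')$. Each $z_Y$ moves towards zero, and segments only disappear.

Let $\phi_n$ and $\phi_f$ be the total flows on near and on far segments. By (7), $L_X\phi_f\le160\Phi$. For an importer $Y$, let $s_Y$ be the size of $z_Y$.

**Case 1:** $\phi_n\le\phi_f$.

Use the baseline point and override every child with $z_Y$. The value is at most $Q+18L_X(\phi_n+\phi_f)\le Q+5760\Phi$, so (6) holds.

**Case 2:** $\phi_n>\phi_f$, *and the importers can be split into two sets, each of total size at least $w(X)$.*

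Open the sources of all near segments, at cost at most $w(X)$ by (a). Only far segments remain. Their flow into the importers is less than half of the former total import, since $\phi_f<\phi_n$. One of the two sets formerly imported at least half of that total.

Use the baseline point, and override as follows.

- Spread the remaining import over this set, within the former amounts.
- Give the importers of the other set the amount zero. This saves at least $w(X)$.
- Give every other child the amount $z'_Y$.

The net export is $z_X'$, and the value is at most $Q+18L_X\phi_f$. So (6) holds.

**Case 3:** *Neither of the above.*

Then $w(X)>0$ by (a). The sizes $s_Y$ other than one largest sum to less than $2w(X)$. Otherwise we could split the importers, either by taking the largest alone or by filling one set greedily.

*Removing short segments.* For a low importer $Y$, let $\ell(Y)$ be the level of the amount $z_Y$. Let $U'$ consist of the sources with a segment of level below $\ell(Y)$ into some low importer $Y$.

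There are no such segments into $Y$ if $\ell(Y)=\ell_Y+1$. Otherwise, by (a) and Lemma 6, their sources cost at most $2a_{\ell(Y)-1}(Y)$. This is less than $2s_Y/K$, by the definition of $\ell(Y)$, and it is also at most $2w(X)/K^2$. Using the second bound for the largest size gives $f(U')\le6\tau$. Thus, by induction,

$$\sum_YH_Y(z_Y')\le\sum_Y(\Psi'_Y+E_Y)\le Q+6\tau. \tag{8}$$

Call a low child *heavy* if $z_Y'<0$ has size greater than $\tau$. Let $\mathcal H$ consist of the heavy and the high children. There are at most $2K+1$ heavy children, so $\sum_{Y\in\mathcal H}e_Y\le3\tau$. A heavy child has $\ell(Y)=\ell_X$, so all remaining segments at children in $\mathcal H$ are far. Hence

$$L_X\sum_{Y\in\mathcal H}|z_Y'|\le320\Phi. \tag{9}$$

Every scenario of a heavy child has $z_\sigma>z'_Y$. A high child has $\zeta_Y^-=0$. So every point $\xi$ satisfies

$$|\zeta_Y^-|\le|z_Y'|\quad\text{and}\quad|z_Y'-\zeta_Y^-|\le|z_Y'|,\qquad Y\in\mathcal H. \tag{10}$$

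*The children outside $\mathcal H$.* We represent these in the linear program with $\zeta_Y=z'_Y$.

If $z'_Y<0$, mix the scenario that defines $H_Y(z'_Y)$ with the baseline so that the mean is $z'_Y$. Its level is at most $\ell(Y)$, and all remaining segments into $Y$ have level at least $\ell(Y)$. By (7), the terms $128L_\sigma|z_\sigma|$ of these children total at most $128\cdot160\Phi$.

If $z'_Y\ge0$, use the scenario that defines $H_Y(z'_Y)$, or the baseline if $H_Y(z'_Y)=h_Y$. Apply the induction hypothesis after also opening the sources in (b). It gives $h_Y-e_Y\le\Psi_Y'+E_Y$, so this scenario has $h_\sigma\le\Psi_Y'+E_Y$. The terms $128L_\sigma|z_\sigma|$ of these children total at most $128\cdot16\Phi$.

For the flow, route each segment between two children outside $\mathcal H$ directly. In the other segments, replace each end that lies in $\mathcal H$ or outside $X$ by $x_X$. Those segments are far, so the flow costs at most $9\cdot160\Phi$.

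Let $R_0$ be the cost of this flow plus the terms $\operatorname{cost}_Y$ for $Y\notin\mathcal H$. Let $t_0=\sum_{Y\notin\mathcal H}z'_Y$. We have shown that

$$R_0\le\sum_{Y\notin\mathcal H}(\Psi_Y'+E_Y)+23968\,\Phi. \tag{11}$$

*Finding the base.* For a point $\xi$ put

$$t(\xi)=\operatorname{net}(\xi)-\sum_{Y\in\mathcal H}\zeta_Y^-,\qquad R(\xi)=\operatorname{cost}(\xi)-\sum_{Y\in\mathcal H}\operatorname{cost}_Y(\xi).$$

Also put $R_1=R_0+3\tau+9L_X\sum_{Y\in\mathcal H}|z_Y'|$. We claim that some base has

$$t(\xi)\le t_0\quad\text{and}\quad R(\xi)\le R_1+2\delta. \tag{12}$$

For any $\xi$, form a point $\tilde\xi$ as follows. Outside $\mathcal H$ use the representation above. Give each $Y\in\mathcal H$ the amount $\zeta_Y^-$, routed from $x_X$, and the cheapest distribution with mean at most $\zeta_Y^-$. This distribution costs at most $\operatorname{cost}_Y(\xi)+e_Y$, as we see by using $\mu_Y$ if $\zeta_Y\le0$ and the baseline otherwise. By (10),

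$$\operatorname{net}(\tilde\xi)=\operatorname{net}(\xi)+t_0-t(\xi),\qquad \operatorname{cost}(\tilde\xi)\le R_1+\sum_{Y\in\mathcal H}\operatorname{cost}_Y(\xi). \tag{13}$$

The cheapest distribution also costs at most $f(S\cap Y)$ for a high child, and at most $H_Y(z_Y')+128L_X|z_Y'|$ for a heavy child. The last terms fit within the allowance $128\cdot160\Phi$ for imports, since the segments into heavy children are far. With (8), (9) and (11) this gives

$$\operatorname{cost}(\tilde\xi)\le Q+6\tau+A\Phi+G\le4G.$$

If $t(\xi_0)\le t_0$, then (12) holds for $\xi_0$, by (13) and $\operatorname{cost}(\xi_0)\le\operatorname{cost}(\tilde\xi_0)$.

Next let $\xi\in[\xi_i,\xi_{i+1}]$ have $t(\xi)>t_0$. Then $\operatorname{net}(\tilde\xi)<\operatorname{net}(\xi)\le\operatorname{net}(\xi_i)$. By the choice of $\xi_i$,

$$\operatorname{cost}(\tilde\xi)>g_i\ge\operatorname{cost}(\xi)-\delta,$$

and (13) gives $R(\xi)\le R_1+\delta$. The same argument shows that $t(\xi_I)\le t_0$, since otherwise $\operatorname{cost}(\tilde\xi_I)>g_I\ge4G$.

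So if $t(\xi_0)>t_0$, take the first division point with $t(\xi)\le t_0$. Its predecessor has $R\le R_1+\delta$. The function $R$ is linear with values in $[0,5G]$ on each line segment, so it changes by at most $\delta$ in one step. This proves (12).

*The choice.* At this base, keep the children outside $\mathcal H$ and override each $Y\in\mathcal H$ with $z_Y'$. The net export is

$$t(\xi)+\sum_{Y\in\mathcal H}z_Y'\le z_X'\le z_X.$$

By (8)–(12), the value is at most

$$R_1+2\delta+\sum_{Y\in\mathcal H}\big(H_Y(z'_Y)+9L_X|z_Y'|\big)\le Q+9\tau+2\delta+(23968+5760)\Phi.$$

Since $29728<A$, this is (6). ∎

**Proof of Theorem 3.** If $\Psi\le G$, then Proposition 9 with $U=\emptyset$ gives $H_M(0)\le\Psi+2\varepsilon G$. If $\Psi>G$, this holds because $H_M(0)\le G$. Dropping the dummy demand leaves a solution with discards, and a minimum cost flow computation recovers one from the stored open depots. By Lemma 4 we obtain an ordinary solution of cost at most $\Psi+4\varepsilon G$. Markov's inequality and the bound on $\mathbb E[\Psi-f(O)]$ at the end of Section 4.2 complete the proof. ∎

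## 7 Consequences

All instances in this section are metric, and $\Gamma$ is as in (1). The algorithms are randomized and succeed with probability at least $1/2$. Each call to Theorem 1 is repeated often enough for this purpose, and its flow is made optimal and integral.

### 7.1 The Price of Transportation

**Corollary 10** *Let $0<\theta\le1$. Consider the instances having an optimal solution in which transportation accounts for at most a fraction $\theta$ of the cost. They can be approximated within $1+O(\theta\log^2(2/\theta))$ in time polynomial in the input size and $1/\theta$. There is an absolute constant $\alpha>0$ such that, for every fixed $\theta$, approximating them within $1+\alpha\theta$ is NP-hard.*

**Proof.** For the first claim take $\varepsilon=\theta/2$ in (1).

Metric uncapacitated facility location is NP-hard to approximate within $1+\alpha_0$ for some $0<\alpha_0<1$ (Guha and Khuller (1999)). Given such an instance with optimum $z\ge1$, use Proposition 2 to compute $V$ with $z\le V\le10z$. At a very distant location, add one client of unit demand and one depot of unit capacity and fixed cost $\lceil V/\theta\rceil$. Transportation now accounts for at most a fraction $\theta$ of the optimum, and the optimum is at most $12z/\theta$. A ratio of $1+\alpha_0\theta/12$ would therefore give $1+\alpha_0$ for the given instance. ∎

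### 7.2 A Budget on the Fixed Costs

The next proof combines two Lagrangean solutions, as in Jain and Vazirani (2001). It does so along an exchange forest like that of Pál et al. (2001).

**Corollary 11** *Let $B>0$ be such that some feasible solution has fixed cost at most $B$, and let $C^*$ be the least transportation cost of such a solution. For fixed $0<\varepsilon\le1/2$, a feasible solution with fixed cost at most $(1+9\varepsilon)B$ and transportation cost at most $8\Gamma C^*$ can be found in polynomial time. If all $f_j\le\varepsilon^2B$, the time is also polynomial in $1/\varepsilon$.*

**Proof.** Guess the at most $\varepsilon^{-2}$ depots with $f_j>\varepsilon^2B$ that are open in the optimal solution. Make them free, and delete the other depots with $f_j>\varepsilon^2B$. Let $\hat B$ be the remaining budget, and put $B'=\hat B+2\varepsilon B$.

Apply Theorem 1 to $F+\lambda C$ for successive powers of two $\lambda$. Each solution satisfies

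$$F+\lambda C\le\hat B+\varepsilon B+\lambda\Gamma C^*.$$

Start with $\lambda$ so small that this forces $F\le B'$. If $F\le B'$ still holds for some $\lambda\ge4B$, then $C\le\Gamma C^*+1/2$, and integrality gives $C\le2\Gamma C^*$.

Otherwise two consecutive values of $\lambda$ give solutions with $F_1\le B'<F_2$. Choose $a$ with $aF_1+(1-a)F_2=B'$. Averaging their guarantees gives $aC_1+(1-a)C_2\le2\Gamma C^*$. If $a\ge1/2$, return the first solution. If $a<1/2$, then $F_2\le2B'$ and $C_2\le4\Gamma C^*$.

In the latter case, take a basic minimum cost shipment that changes the loads of the second solution into those of the first. It runs from depots whose load decreases to depots whose load increases. It costs at most $C_1+C_2$, and its support is a forest on depots of total fixed cost at most $6B$.

Root the forest. Repeatedly delete a lowest vertex whose remaining subtree has fixed cost above $\varepsilon B$, and set that subtree aside. After at most $6/\varepsilon$ deletions, every component has fixed cost at most $\varepsilon B$. Open the deleted depots, at cost at most $6\varepsilon B$.

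For each component we either carry out all shipments that meet it, or none. Its depots then have the loads of the first or of the second solution, respectively. The load of a deleted depot stays between its two loads. Minimize the shipping cost over fractional decisions, subject to fixed cost at most $B'$. Taking the fraction $a$ everywhere is feasible. A basic optimum has at most one fractional component, and there we ship nothing, at extra fixed cost at most $\varepsilon B$.

Including the guessed depots, the fixed cost is at most $(1+9\varepsilon)B$. The transportation cost is at most $C_2+a(C_1+C_2)\le8\Gamma C^*$. ∎

**Remark:** Consider the capacitated $k$-median problem with unit demands and arbitrary hard capacities. Corollary 11 gives the ratio $O(\log^2(1/\varepsilon))$ with $(1+\varepsilon)k$ distinct depots, in time polynomial in the input size and $1/\varepsilon$. When $k=O(\varepsilon^{-2})$, use instead the $O(\log k)$-approximation described by Adamczyk et al. (2019).

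### 7.3 Relaxed Separation

The following uses the method of Carr and Vempala (2002).

**Corollary 12** *Given a nonnegative rational point $(\bar v,\bar y)$, one of the following can be found in time polynomial in the input size and $1/\varepsilon$.*

**(1)** *A valid inequality for $X^{CFL}$ that is violated by $(\bar v,\bar y)$.*

**(2)** *A convex combination $(v,y)$ of points of $X^{CFL}$ with $y\le(1+\varepsilon)\bar y$ and $C(v)\le\Gamma C(\bar v)$.*

**Proof.** Apply the ellipsoid method to the following system in $\phi\ge0$, $\lambda\ge0$ and $\pi$:

$$(1+\varepsilon)\phi\cdot\bar y+\Gamma\lambda C(\bar v)\le\pi-1,\qquad \phi\cdot y+\lambda C(v)\ge\pi\ \text{ for all integral }(v,y)\in X^{CFL}.$$

At a trial point satisfying the sign conditions and the first constraint, run Theorem 1 with fixed costs $\phi$ and metric $\lambda c$. If the solution costs less than $\pi$, it gives a violated constraint of the system. Otherwise the guarantee of Theorem 1 shows that $(1+\varepsilon)\phi\cdot y+\Gamma\lambda C(v)\ge\pi$ is valid for $X^{CFL}$, and $(\bar v,\bar y)$ violates it.

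If the second event never occurs, the method produces polynomially many solutions whose constraints make the system infeasible. By Farkas' lemma, a convex combination of them satisfies (2). ∎

## 8 Concluding Remarks

With respect to approximation, metric CFL departs from its knapsack relaxation at a rate that is nearly linear in the share $\theta$ of the transportation cost. The best attainable error lies between $\Omega(\theta)$ and $O(\theta\log^2(2/\theta))$, unless NP-hard problems have randomized polynomial algorithms. The algorithm uses one aggregate flow variable per cluster, much as the formulation of Aardal (1995) uses one aggregate constraint for the whole instance.

The constants in our proof are large, and we make no computational claims. Theorem 1 also does not improve the best ratio for instances in which transportation is a substantial part of the cost. One logarithm in $\Gamma$ counts the levels at which a source is exposed, and the other comes from the ball cutting at each such level. We do not know whether $\Gamma$ can be made independent of $\varepsilon$.
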